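# Exact distribution theory and optimal subdata for randomly weighted quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantile regression on a subsample chosen from the covariates, with an independent random weight attached to each selected observation. For median regression with normal errors and Rayleigh weights, we obtain closed-form finite-sample results for every $n\times p$ design matrix $X$ of rank $p<n$. The interpolated observations form an exact volume sample, and the remaining weighted absolute residuals are independent exponential variables. The estimator is unbiased, and its variance-covariance matrix is exactly $2\sigma^2(X^{\rm T}X)^{-1}$ whenever all leverages are below one. Up to scale, no other continuous weight distribution has this property. The results extend to Huber's loss, where any efficiency between one half and one is attained exactly. Subdata that are optimal for least squares are therefore optimal for these robust estimators at every subsample size. For a general quantile level and general errors, we show that the weighted estimator has exactly the law of a smooth M-estimator. This yields its leading bias, and the limiting distribution of an average of subsample estimators when the number of subsamples may far exceed their size.

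## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is resistant to outlying responses, but its estimator solves a linear program and has no closed form. On a very large data set it is natural to solve this program on a subsample. One must then decide which observations to keep, and this requires knowing how the precision of the estimator depends on the choice.

One line of work samples at random and chooses the probabilities to minimize an asymptotic variance. Wang, Zhu and Ma (2018) developed this approach for logistic regression, and Wang and Ma (2021) and Ai et al. (2021) developed it for quantile regression. Later refinements for M-estimators, such as one-step correction (Su and Wang, 2024) and stratification (Wang, Wang and Hu, 2026), are also justified asymptotically. A second line selects observations deterministically. The information-based optimal subdata selection of Wang, Yang and Stufken (2019) rests on the formula $\sigma^2(X^{\rm T}X)^{-1}$ for least squares. The formula is exact, so it applies to small subsamples of extreme points, whose precision can increase with the full data size even when the subsample size is fixed.

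Wang and Ma (2021) set the second approach aside because it needs an exact variance-covariance matrix, which they regarded as infeasible for quantile regression. The available theory supports that view. The finite-sample density of Koenker and Bassett (1978) is a sum over all $p$-subsets, with terms that are not explicit. Even the variance of the median of $n$ normal variables has no simple expression for general $n$. Wang and Ma also left open the order of the bias of a subsample estimator, and the distribution of an average of $B$ such estimators when $B$ is large.

In this paper we show that an exact theory exists once the terms of the objective function receive suitable random weights. With Rayleigh weights and normal errors, the median regression estimator has variance-covariance matrix
$$
2\sigma^2(X^{\rm T}X)^{-1}
$$
for every design with leverages below one, whatever $n$ and $p$ may be. We also find the exact laws of the optimal basis and of the weighted absolute residuals, and we extend these results to Huber's loss. To our knowledge, no closed-form finite-sample variance for general designs was known for an estimator of either type. A second exact result holds at every quantile level: the weighted estimator has the same law as the root of a continuous estimating equation. We use it to answer the questions about bias and large $B$ for the weighted estimator.

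Random weights are a standard resampling device (Jin, Ying and Wei, 2001) and have been combined with subsampling (Yao and Jin, 2024). Those analyses are asymptotic. Knight (2008) found the limiting law of the covariates in the optimal basis. Volume sampling is used to obtain unbiased least squares estimators (Dereziński and Warmuth, 2017), and Gautier, Bardenet and Valko (2017) simulate it by a Markov chain whose steps solve linear programs. Here it arises exactly from a single regression fit. Our proof identifies the integral over the optimality conditions with a Gaussian identity conjectured by Drton and Xiao (2016) and proved by Pillai and Meng (2016). The variance formula needs a second-moment companion to that identity, which we prove.

The closed-form variance is restricted to the median and to normal errors. The results in Section 4 have neither restriction. Throughout, the selection of observations does not use the responses. All proofs are in the supplementary material at the end.

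## 2 Problem statement

### 2.1 Model

The full data are $(x_i,y_i)$, $i=1,\dots,N$, with nonrandom $x_i\in\mathbb R^p$ and
$$
y_i=\beta_t^{\rm T}x_i+\varepsilon_i. \tag{1}
$$
The errors are independent, with continuous distribution functions $F_i$ satisfying $F_i(0)=\tau\in(0,1)$. Thus $\beta_t$ is the true coefficient at quantile level $\tau$.

A subsample of size $n>p$ is chosen using the covariates only and is relabelled $1,\dots,n$. If the choice is random, we condition on it. Let $X$ be its design matrix, assumed to have rank $p$, and write
$$
M=X^{\rm T}X,\qquad H=XM^{-1}X^{\rm T},\qquad h_i=H_{ii},\qquad m=n-p.
$$
For an index set $A$, let $X_A$ consist of the rows of $X$ in $A$, and let $(I-H)_A$ be the corresponding principal submatrix of $I-H$. The leverage $h_i$ is below one exactly when $X$ still has rank $p$ after row $i$ is deleted.

### 2.2 Unweighted estimation on the subsample

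The usual estimator minimizes $\sum_i\rho_\tau(y_i-\beta^{\rm T}x_i)$, where $\rho_\tau(e)=e\{\tau-I(e<0)\}$. For $\tau=1/2$, errors $N(0,\sigma^2)$, fixed $p$ and vanishing leverages, its asymptotic variance-covariance matrix is $(\pi/2)\sigma^2M^{-1}$ (Koenker, 2005, Theorem 4.1).

This approximation can be poor for a particular subsample. Take $n=p+1$, and let $z$ be a unit vector orthogonal to the columns of $X$, with $|z_1|>|z_j|>0$ for $j>1$. A residual vector $e$ is feasible exactly when $z^{\rm T}e=z^{\rm T}\varepsilon$, so median regression puts the whole residual on observation 1. The fitted value at $x_1$ then has variance $\sigma^2h_1/z_1^2$, against $\sigma^2h_1$ for least squares. The ratio can be arbitrarily close to $p+1$. Hence $M$ does not determine the precision of the unweighted estimator, even up to a factor free of $p$.

## 3 Randomly weighted estimation

### 3.1 The weighted estimator and its exact distribution

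Let $w_1,\dots,w_n$ be independent positive weights with a common continuous distribution, independent of the data. Define $\widetilde\beta$ as the minimizer of
$$
\sum_{i=1}^n w_i\rho_\tau(y_i-\beta^{\rm T}x_i). \tag{2}
$$
For the median we also consider the loss of Huber (1964). For $b\ge0$, let $\widetilde\beta_b$ minimize $\sum_i\ell_b(y_i-\beta^{\rm T}x_i;w_i)$, where $\ell_0(e;w)=w|e|$ and, for $b>0$,
$$
\ell_b(e;w)=\begin{cases}e^2/(2b),&|e|\le bw,\\ w|e|-bw^2/2,&|e|>bw.\end{cases} \tag{3}
$$
Thus $\widetilde\beta_0$ is the estimator (2) at $\tau=1/2$. These minimizers are almost surely unique by Lemma 1 in the supplement.

With $e_i=y_i-\widetilde\beta_b^{\rm T}x_i$, put
$$
r_i=\operatorname{sign}(e_i)(|e_i|-bw_i)_+,\qquad J=\{i:r_i\ne0\}.
$$
For $b>0$, the set $J$ contains the observations in the linear part of the loss. For $b=0$, the vector $r$ is the residual vector and $J^c$ is the set of interpolated observations.

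**Assumption 1.** The errors are $N(0,\sigma^2)$, and the weights are Rayleigh: $\Pr(w_i>t)=e^{-t^2/2}$ for $t\ge0$.

Set
$$
q=1-\frac{b}{(\sigma^2+b^2)^{1/2}}\in(0,1],
$$
so that $q=1$ for median regression. We take $0^0$ and the empty determinant to be one.

**Theorem 1 (Exact distribution).** *Under Assumption 1, the following hold for every $X$ and every $b\ge0$.*

*(a) We have $|J|\le m$ almost surely, and for each set $A$ with $|A|\le m$,*
$$
\Pr(J=A)=q^{|A|}(1-q)^{m-|A|}\det(I-H)_A. \tag{4}
$$
*In particular, $|J|$ is binomial$(m,q)$ and $\Pr(i\in J)=q(1-h_i)$.*

*(b) Given $J$, the variables $w_j|r_j|$, $j\in J$, are independent exponential variables with mean $(\sigma^2+b^2)^{1/2}-b$.*

*(c) If $b=0$, exactly $p$ observations are interpolated, and for each set $S$ of size $p$,*
$$
\Pr(J^c=S)=\frac{(\det X_S)^2}{\det(X^{\rm T}X)}. \tag{5}
$$
*The minimum $T=\sum_iw_i|e_i|$ is independent of $J$ and has the gamma distribution with shape $n-p$ and scale $\sigma$.*

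**Remark 1.** The law (4) is the determinantal measure with kernel $q(I-H)$ (Lyons, 2003), and (5) is volume sampling. As a special case, let the rows of $X$ be the signed incidence vectors of the edges of a connected graph, with one column removed. Then $(\det X_S)^2$ is one for spanning trees and zero otherwise. One weighted median regression of pure noise on $X$ therefore returns an exactly uniform spanning tree.

Let $s=(s_1,\dots,s_n)^{\rm T}$ be the vector of scores. For $b>0$, $s_i$ is the derivative of $\ell_b(\cdot\,;w_i)$ at $e_i$. For $b=0$, $s$ is the almost surely unique dual solution, characterized by $X^{\rm T}s=0$, $|s_i|\le w_i$, and $s_j=w_j\operatorname{sign}(r_j)$ for $j\in J$.

**Theorem 2 (Exact variance-covariance matrix).** *Under Assumption 1, $\widetilde\beta_b$ is unbiased for $\beta_t$, and*
$$
\mathbb E(rr^{\rm T})=\frac{q\sigma^2}{2-q}\operatorname{diag}\{I(h_i<1)\},\qquad \mathbb E(ss^{\rm T})=2q(I-H).
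$$
*Moreover,*
$$
\mathbb V(\widetilde\beta_b)=\sigma^2M^{-1}+\frac{q\sigma^2}{2-q}\,M^{-1}\Big(\sum_{i:h_i<1}x_ix_i^{\rm T}\Big)M^{-1}.
$$
*If all leverages are below one, then*
$$
\mathbb V(\widetilde\beta_b)=\frac{2\sigma^2}{2-q}(X^{\rm T}X)^{-1},\qquad\text{and in particular}\qquad \mathbb V(\widetilde\beta_0)=2\sigma^2(X^{\rm T}X)^{-1}. \tag{6}
$$

**Remark 2.** The Cramér–Rao bound for the subsample is $\sigma^2M^{-1}$. Under (6), every linear combination of $\widetilde\beta_b$ thus has efficiency exactly $1-q/2$. The choice $b=9\sigma/\sqrt{19}$ gives 95% efficiency. For the median, the weights raise the large-sample factor from $\pi/2$ to $2$, and they remove the factor of order $p$ found in Section 2.2.

The Rayleigh distribution is the only choice that works.

**Theorem 3 (Characterization of the weights).** *Let the errors be $N(0,\sigma^2)$, and let the weights have a continuous distribution on $(0,\infty)$. Suppose that $\mathbb V(\widetilde\beta_0)$ is a scalar multiple of $M^{-1}$ for every $p$ and every design with $n=p+1$ and all leverages below one. Then the weights are Rayleigh up to a scale factor.*

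### 3.2 Optimal subdata

Call a subsample admissible if its design has rank $p$ and all its leverages are below one. If every $p$ of the covariate vectors are linearly independent, then every subsample of size $n>p$ is admissible. Formula (6) immediately gives the following result.

**Corollary 1.** *Under Assumption 1, fix $n>p$ and $b\ge0$, and let $\Psi$ be a positively homogeneous function of a variance-covariance matrix. An admissible subsample of size $n$ minimizes $\Psi\{\mathbb V(\widetilde\beta_b)\}$ among such subsamples if and only if it minimizes $\Psi(M^{-1})$. In particular, the A-, D-, E- and L-optimal subdata for $\widetilde\beta_b$ are those for least squares.*

This leads to the following procedure.

**Algorithm 1** (Deterministic subdata selection for median regression).

- **Step 1:** Select an admissible subsample by a least squares design criterion, for example with the method of Wang, Yang and Stufken (2019).
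- **Step 2:** Generate $w_i=(-2\log U_i)^{1/2}$ from independent uniform variables $U_i$. Compute $\widetilde\beta_0$ and the minimum $T$, and report
$$
\widehat{\mathbb V}(\widetilde\beta_0)=\frac{2T^2}{(n-p)(n-p+1)}\,M^{-1}.
$$

Under Assumption 1, Theorems 1 and 2 show that this variance estimator is exactly unbiased.

**Remark 3.** Every bound on the least squares variance of admissible subdata now transfers to $\widetilde\beta_b$, with the factor $2/(2-q)$. Normal errors whose standard deviations are proportional to a known function of $x_i$ are also covered, by dividing each observation by that function.

## 4 General quantile levels and repeated subsampling

We now drop Assumption 1 and return to (2) with any $\tau$. Suppose that the cumulative hazard $\Lambda(t)=-\log\Pr(w_i>t)$ is a continuous increasing bijection of $[0,\infty)$, with inverse $\Gamma$. For $t\in\mathbb R$ and $0<u<1$, define
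$$
\psi_i(t,u)=\begin{cases}\tau\,\Gamma\Big(\log\dfrac{1-F_i(t)}{1-u}\Big),&u\ge F_i(t),\\[3mm] -(1-\tau)\,\Gamma\Big(\log\dfrac{F_i(t)}{u}\Big),&u<F_i(t).\end{cases} \tag{7}
$$
This function is continuous and nonincreasing in $t$.

**Theorem 4 (Exact smoothing).**

*(a) Let $L_1,\dots,L_n$ be independent random finite convex functions on $\mathbb R$, and let $L_1^*,\dots,L_n^*$ be another such collection. Suppose that, for each $i$ and each fixed $t$, the right derivatives of $L_i$ and $L_i^*$ at $t$ have the same distribution. If $\sum_iL_i(x_i^{\rm T}\delta)$ and $\sum_iL_i^*(x_i^{\rm T}\delta)$ attain their minima almost surely, then their minimizers of smallest norm have the same distribution.*

*(b) Let $U_1,\dots,U_n$ be independent uniform variables on $(0,1)$. Then $\widetilde\beta-\beta_t$ has the same distribution as the root of smallest norm of*
$$
\sum_{i=1}^nx_i\,\psi_i(x_i^{\rm T}\delta,U_i)=0. \tag{8}
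$$

For $p=1$, part (a) is the familiar inversion of a monotone estimating equation (Huber, 1964). Part (b) removes the jump in the quantile score without a bandwidth or any approximation. Equation (8) involves the unknown $F_i$ and serves only for analysis. The estimator is still computed from (2).

**Assumption 2.** There are constants $t_0>0$ and $C_0<\infty$ such that:

(a) on $[-t_0,t_0]$, each $F_i$ has a twice differentiable density with $C_0^{-1}\le f_i\le C_0$ and $|f_i'|,|f_i''|\le C_0$;

(b) the hazard rate $\Lambda'$ takes values in $[C_0^{-1},C_0]$ and is Lipschitz with constant $C_0$.

**Remark 4.** No moment of the errors is required. Part (b) includes exponential weights but not Rayleigh weights. It allows $\kappa=\mathbb E(w_1^2)/(\mathbb Ew_1)^2$ to be arbitrarily close to one. For this, take the hazard equal to a small $\epsilon$ on $[0,1]$, equal to $1/\epsilon$ beyond $1+\epsilon$, and linear in between.

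For a given subsample, let
$$
D=\sum_{i=1}^nf_i(0)x_ix_i^{\rm T},\qquad \Omega=\kappa\tau(1-\tau)D^{-1}MD^{-1},
$$
$$
\mu=D^{-1}\sum_{i=1}^nx_i\Big\{\kappa\big(\tfrac12-\tau\big)f_i(0)\,x_i^{\rm T}D^{-1}x_i-\tfrac12f_i'(0)\,x_i^{\rm T}\Omega x_i\Big\}. \tag{9}
$$
Now take $B\ge1$ disjoint subsamples with independent weights, and attach the subscript $(k)$ to quantities from the $k$th one. Let $h$ be the largest leverage in any of them, and let $\nu^2$ be the largest of the $B$ values of $\sum_ih_i^2$. In the next theorem $\tau$, $t_0$ and $C_0$ are fixed. Everything else, including $p$ and $B$, may vary.

**Theorem 5.** *Under Assumption 2, suppose that $h\log(2Bp)\to0$ and $h\nu^2\to0$. Then there are nonrandom vectors $\mu^*_{(k)}$ with*
$$
\max_k\|X_{(k)}(\mu^*_{(k)}-\mu_{(k)})\|=o(\nu)
$$
*such that, for every sequence of nonzero vectors $v$,*
$$
\frac{\sum_{k=1}^Bv^{\rm T}(\widetilde\beta_{(k)}-\beta_t-\mu^*_{(k)})}{\big(\sum_{k=1}^Bv^{\rm T}\Omega_{(k)}v\big)^{1/2}}\longrightarrow N(0,1) \tag{10}
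$$
*in distribution. If $\tau=1/2$ and every $f_i$ is even on $[-t_0,t_0]$, then (10) holds with $\mu^*_{(k)}=0$, and the condition $h\nu^2\to0$ is not needed.*

For fixed $p$ and leverages of order $1/n$, the theorem allows any $B$ with $\log B=o(n)$. It also identifies when the bias matters. Suppose that the errors share a density $f$, and that the subsamples share a design with an intercept and $h=O(p/n)$. Let $v$ be the mean row of that design. Omitting the centring in (10) then shifts the statistic by
$$
\Big[\Big\{\frac{\kappa}{\tau(1-\tau)}\Big\}^{1/2}\Big\{\frac12-\tau-\frac{\tau(1-\tau)f'(0)}{2f(0)^2}\Big\}+o(1)\Big]\Big(\frac{Bp^2}{n}\Big)^{1/2}.
$$
Unless the leading constant vanishes, the bias of the average is negligible if and only if $Bp^2/n\to0$. For a locally symmetric median, $B$ may be much larger than $n$.

For unweighted regression quantiles, Volgushev, Chao and Cheng (2019) give conditions on the number of blocks under which averaging is valid. Franguridi, Gafarov and Wüthrich (2020) derive a second-order bias in fixed dimension, with terms of the same form as those in (9). Theorem 5 concerns the weighted estimator. It allows arbitrary fixed designs of growing dimension, and it continues to hold after the bias dominates the standard error.

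## 5 Examples

### 5.1 Direct checks of the variance formula

Take $\sigma=1$, $p=1$ and $x_i=1$. Then $\widetilde\beta_0$ is a weighted median, and (6) says that its variance is $2/n$ for every $n\ge2$.

For $n=2$, the estimator is the observation with the larger weight, so its variance is one.

For $n=3$, it is the ordinary median unless one weight exceeds the sum of the other two. In that case it is the observation with that weight. This event has probability
$$
3\int_0^\infty\!\!\int_0^\infty uv\,e^{-u^2-uv-v^2}\,du\,dv=\frac32\int_0^\infty\frac{t\,dt}{(1+t+t^2)^2}=1-\frac{\pi}{3\sqrt3}.
$$
The median of three standard normal variables has variance $1-\sqrt3/\pi$. Hence
$$
\mathbb V(\widetilde\beta_0)=1-\frac{\pi}{3\sqrt3}\cdot\frac{\sqrt3}{\pi}=\frac23.
$$

As $n\to\infty$, the classical factor $\pi/2$ is multiplied by $\kappa=4/\pi$, which again gives $2$.

### 5.2 A subsample of fixed size

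Consider a model with an intercept and one covariate under Assumption 1. For even $n\ge4$, keep the $n/2$ smallest and the $n/2$ largest covariate values. Let $\Delta_N$ be the gap between these two groups. The centred sum of squares is at least $n\Delta_N^2/4$, so the slope in $\widetilde\beta_0$ has variance at most
$$
8\sigma^2/(n\Delta_N^2).
$$
If the covariates are sampled independently from a distribution with unbounded support, then $\Delta_N\to\infty$ almost surely. The slope estimator is then consistent as $N\to\infty$ with $n$ fixed.

---

# Supplementary material

## S.1 Proofs of theorems

### S.1-1 Two lemmas

Let $Z$ be an $m\times n$ matrix with orthonormal rows and $ZX=0$. Denote its columns by $z_i$, and let $Z_A$ consist of the columns in $A$. Then
$$
Z^{\rm T}Z=I-H,\qquad \|z_i\|^2=1-h_i,\qquad \sum_iz_iz_i^{\rm T}=I_m.
$$
Put $g=Z\varepsilon$.

For $b>0$, we have $\ell_b(e;w)=\min_r\{w|r|+(e-r)^2/(2b)\}$, attained at $r=\operatorname{sign}(e)(|e|-bw)_+$. Minimizing over $\beta$ first shows that
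$$
\widetilde\beta_b-\beta_t=M^{-1}X^{\rm T}(\varepsilon-r), \tag{S.1}
$$
where $r$ minimizes
$$
\sum_iw_i\rho(r_i)+\|g-Zr\|^2/(2b) \tag{S.2}
$$
with $\rho=|\cdot|$. The same holds for $b=0$ if the last term is read as the constraint $Zr=g$. The estimator (2) corresponds to $b=0$ and $\rho=\rho_\tau$.

A minimizer exists by coercivity. By convex duality, $r$ is a minimizer if and only if there is $\xi\in\mathbb R^m$ such that
$$
g=b\xi+Zr,\qquad z_i^{\rm T}\xi\in w_i\,\partial\rho(r_i)\quad(i=1,\dots,n). \tag{S.3}
$$
For $\rho=|\cdot|$, the score vector is $s=Z^{\rm T}\xi$.

**Lemma 1.** *Almost surely, (S.2) has a unique minimizer, and the columns $z_j$ on its support are linearly independent.*

*Proof.* Take $\xi$ satisfying (S.3) with one minimizer. Saddle points form a product set, so the same $\xi$ satisfies (S.3) with every minimizer. Let $A$ be the set of $i$ for which $z_i^{\rm T}\xi$ equals $w_i$ times one of the two slopes of $\rho$. Every minimizer is supported on $A$ and satisfies $Zr=g-b\xi$.

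It remains to show that $Z_A$ has independent columns. Fix one nontrivial linear relation for each dependent set of columns. If $Z_A$ had dependent columns, its relation would force $w$ into one of finitely many fixed hyperplanes. This event has probability zero. ∎

The first identity in the next lemma is equivalent to Theorem 1.1 of Pillai and Meng (2016) for a nonsingular covariance matrix. We use their rotation of a pair of Gaussian vectors, together with a Taylor expansion in the unit disc that gives the other two identities.

**Lemma 2.** *Let $Z_A$ have independent columns, let $u_j>0$ for $j\in A$, and let $\gamma\sim N(0,I_m)$. Define*
$$
R_j=\frac{u_j}{z_j^{\rm T}\gamma},\qquad Q=\exp\big(-\tfrac12\|Z_AR\|^2\big),\qquad \bar u=\sum_{j\in A}u_j,\qquad K=\sum_{j\in A}\frac{u_jz_jz_j^{\rm T}}{\|z_j\|^2}.
$$
*Then*
$$
\mathbb EQ=e^{-\bar u},\qquad \mathbb E(RR^{\rm T}Q)=e^{-\bar u}\operatorname{diag}\big(u_j/\|z_j\|^2\big),\qquad \mathbb E(\gamma\gamma^{\rm T}Q)=e^{-\bar u}(I+K). \tag{S.4}
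$$

*Proof.* Let $\gamma'$ be an independent copy of $\gamma$. Put $\zeta=\gamma+\mathrm i\gamma'$ and $\omega_j=z_j^{\rm T}\zeta/z_j^{\rm T}\bar\zeta$, so that $|\omega_j|=1$. Consider
$$
\Phi(\lambda)=\exp\Big(\sum_{j\in A}u_j\frac{\lambda\omega_j-1}{\lambda\omega_j+1}\Big).
$$
Each fraction has negative real part when $|\lambda|<1$. Thus $\Phi$ is analytic and bounded by one in the open unit disc, and it extends continuously to the circle except at finitely many points. Also,
$$
\Phi(0)=e^{-\bar u},\qquad \Phi'(0)=2e^{-\bar u}\sum_{j\in A}u_j\omega_j.
$$
By Cauchy's formula and dominated convergence, the averages of $\Phi(\lambda)$, $\lambda\Phi(\lambda)$ and $\lambda^{-1}\Phi(\lambda)$ over the unit circle are $\Phi(0)$, $0$ and $\Phi'(0)$, respectively.

The law of $\zeta$ is invariant under $\zeta\mapsto e^{\mathrm it}\zeta$. With $\lambda=e^{2\mathrm it}$, this map turns $\Phi(1)$ into $\Phi(\lambda)$. It multiplies $\zeta\bar\zeta^{\rm T}$, $\zeta\zeta^{\rm T}$ and $\bar\zeta\bar\zeta^{\rm T}$ by $1$, $\lambda$ and $\lambda^{-1}$. Averaging over $t$ gives
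$$
\mathbb E\Phi(1)=e^{-\bar u},\qquad \mathbb E\{\Phi(1)\zeta\bar\zeta^{\rm T}\}=2e^{-\bar u}I,\qquad \mathbb E\{\Phi(1)\zeta\zeta^{\rm T}\}=0,
$$
$$
\mathbb E\{\Phi(1)\bar\zeta\bar\zeta^{\rm T}\}=2e^{-\bar u}\sum_{j\in A}u_j\,\mathbb E(\omega_j\bar\zeta\bar\zeta^{\rm T})=4e^{-\bar u}K.
$$
For the last equality, write $\zeta=\zeta_0z_j/\|z_j\|+\zeta_\perp$ with $\zeta_\perp$ orthogonal to $z_j$. The two parts are independent, $\mathbb E\bar\zeta_\perp=0$, and $\mathbb E(\bar\zeta_\perp\bar\zeta_\perp^{\rm T})=0$. Moreover, $\omega_j\bar\zeta_0^2=|\zeta_0|^2$ has mean two.

Since $\gamma=(\zeta+\bar\zeta)/2$ and $\gamma'=(\zeta-\bar\zeta)/(2\mathrm i)$, it follows that
$$
\mathbb E\{\Phi(1)\gamma\gamma^{\rm T}\}=e^{-\bar u}(I+K),\qquad \mathbb E\{\Phi(1)\gamma'\gamma'^{\rm T}\}=e^{-\bar u}(I-K).
$$
Now $(\omega_j-1)/(\omega_j+1)=\mathrm iz_j^{\rm T}\gamma'/z_j^{\rm T}\gamma$, so $\Phi(1)=\exp(\mathrm i\gamma'^{\rm T}Z_AR)$. Therefore
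$$
\mathbb E\{\Phi(1)\mid\gamma\}=Q,\qquad \mathbb E\{\Phi(1)\gamma'\gamma'^{\rm T}\mid\gamma\}=(I-Z_ARR^{\rm T}Z_A^{\rm T})Q.
$$
This proves the first and third identities. The matrix $RR^{\rm T}Q$ is bounded because $Z_A$ has full column rank, and we also obtain $Z_A\mathbb E(RR^{\rm T}Q)Z_A^{\rm T}=e^{-\bar u}K$. Applying a left inverse of $Z_A$ on the left, and its transpose on the right, gives the second identity. ∎

### S.1-2 Proof of Theorem 1

Replacing $(y,b)$ by $(y/\sigma,b/\sigma)$, we may assume that $\sigma=1$. Then $g\sim N(0,I_m)$, with density $\phi_m$. Put $\alpha=(1+b^2)^{1/2}$, so that $b/\alpha=1-q$.

If $Z_A$ has dependent columns, then $\Pr(J=A)=0$ by Lemma 1, and $\det(I-H)_A=0$. Otherwise, write $k=|A|$ and $\Sigma=Z_A^{\rm T}Z_A=(I-H)_A$, and fix signs $\epsilon\in\{-1,1\}^A$.

By (S.3), up to a null set, the event $\{J=A,\ \operatorname{sign}(r_A)=\epsilon\}$ occurs if and only if
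$$
(g,w_A)=\big(b\xi+Z_Ar_A,\ \operatorname{diag}(\epsilon)Z_A^{\rm T}\xi\big)
$$
for some $(\xi,r_A)$ with $\epsilon_jr_j>0$ for $j\in A$ and $w_i\ge|z_i^{\rm T}\xi|$ for $i\notin A$.

The linear map in this display has absolute determinant $b^{m-k}\det\Sigma$. This follows from a Schur complement for $b>0$, and by continuity for $b=0$. If $b=0$ and $k<m$, its range is a null set, in agreement with (4). In all other cases we can change variables.

Write $s_i=z_i^{\rm T}\xi$. An index $j\in A$ contributes the Rayleigh density $|s_j|e^{-s_j^2/2}I(\epsilon_js_j>0)$. An index $i\notin A$ contributes the probability $e^{-s_i^2/2}$. The exponential factors combine because $\sum_{i=1}^ns_i^2=\|\xi\|^2$. After summing over $\epsilon$, the density of $(\xi,r_A)$ on the event $\{J=A\}$ is
$$
b^{m-k}\det\Sigma\;\phi_m(b\xi+Z_Ar_A)\,e^{-\|\xi\|^2/2}\prod_{j\in A}|s_j|\,I(r_js_j>0).
$$

Now put $\gamma=\alpha\xi$ and $u_j=\alpha r_js_j=\alpha w_j|r_j|$. Then $r_j=u_j/z_j^{\rm T}\gamma$ is the variable $R_j$ of Lemma 2, and $|s_j|\,dr_j=du_j/\alpha$. Furthermore,
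$$
\|b\xi+Z_Ar_A\|^2+\|\xi\|^2=\|\gamma\|^2+2(1-q)\bar u+\|Z_AR\|^2.
$$
The density of $(\gamma,u)$ on $\{J=A\}$ is therefore
$$
b^{m-k}\alpha^{-m-k}\det\Sigma\;e^{-(1-q)\bar u}\,\phi_m(\gamma)\,Q,\qquad u\in(0,\infty)^A. \tag{S.5}
$$
By Lemma 2, integrating out $\gamma$ leaves $b^{m-k}\alpha^{-m-k}\det\Sigma\;e^{-(2-q)\bar u}$. Given $J=A$, the $u_j$ are thus independent exponential variables with rate $2-q$. Since $\alpha(2-q)=\alpha+b=(\alpha-b)^{-1}$, this proves (b).

Integrating out $u$ gives
$$
\Pr(J=A)=b^{m-k}\alpha^{-m}(\alpha-b)^k\det\Sigma=q^k(1-q)^{m-k}\det\Sigma,
$$
which is (4). The Cauchy–Binet formula then yields
$$
\mathbb E\prod_{j\in J}t_j=\det\{(1-q)I_m+qZ\operatorname{diag}(t)Z^{\rm T}\}.
$$
Taking all $t_j$ equal gives the binomial law. Taking $t_i=0$ and all the others equal to one gives $\Pr(i\notin J)=1-q\|z_i\|^2$. This proves (a).

For (c), we have $q=1$, so $|J|=m$. If $|A|=m$, then
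$$
\det(I-H)_A=\frac{\det(M-X_A^{\rm T}X_A)}{\det M}=\frac{(\det X_{A^c})^2}{\det M}.
$$
The statement about $T$ follows from (b). ∎

### S.1-3 Proof of Theorem 2

Again let $\sigma=1$. By (S.5) and Lemma 2, the conditional density of $\gamma$ given $J=A$ and $u$ is $e^{\bar u}\phi_m(\gamma)Q$. Hence (S.4) gives
$$
\mathbb E(r_Ar_A^{\rm T}\mid J=A,u)=\operatorname{diag}(u_j/\|z_j\|^2),\qquad \mathbb E(\gamma\gamma^{\rm T}\mid J=A,u)=I+K.
$$
By Theorem 1 and its proof,
$$
\mathbb E\{u_jI(j\in J)\}=\frac{q\|z_j\|^2}{2-q}.
$$
It follows that $\mathbb Er_j^2=q/(2-q)$ if $z_j\neq0$. If $z_j=0$, then $r_j=0$. The off-diagonal entries of $\mathbb E(rr^{\rm T})$ vanish. Similarly,
$$
\mathbb E(\gamma\gamma^{\rm T})=I+\frac{q}{2-q}\sum_jz_jz_j^{\rm T}=\frac{2}{2-q}I.
$$
Since $s=Z^{\rm T}\gamma/\alpha$ and $\alpha^{-2}=q(2-q)$, we obtain $\mathbb E(ss^{\rm T})=2q(I-H)$.

Finally, $r$ is a function of $(g,w)$ that is odd in $g$, so $\mathbb Er=0$. The errors are normal and $ZX=0$, so $r$ is independent of $X^{\rm T}\varepsilon$. By (S.1), the estimator is unbiased and
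$$
\mathbb V(\widetilde\beta_b)=M^{-1}+M^{-1}X^{\rm T}\mathbb E(rr^{\rm T})XM^{-1}.
$$
This is the stated formula. ∎

### S.1-4 Proof of Theorem 3

Let $\sigma=1$ and $n=p+1\ge3$. Then $Z=z^{\rm T}$, and every unit vector $z$ with nonzero entries arises from a design with all leverages below one. The solution of (S.2) has the single nonzero entry $r_j=g/z_j$, where $j$ minimizes $w_j/|z_j|$. Let $\pi_j$ be the probability that this index is $j$. As in the preceding proof,
$$
\mathbb V(X\widetilde\beta_0)=H+H\operatorname{diag}(\pi_j/z_j^2)H,\qquad H=I-zz^{\rm T}.
$$
The hypothesis gives a scalar $c$ such that $\Delta=\operatorname{diag}(\pi_j/z_j^2-c)$ satisfies $H\Delta H=0$. Expanding this equation gives $\Delta=za^{\rm T}+az^{\rm T}$, with $a=\Delta z-(z^{\rm T}\Delta z)z/2$.

Since $\Delta$ is diagonal, $a_i/z_i=-a_j/z_j$ for all $i\ne j$. As $n\ge3$, this forces $a=0$. Thus $\pi_j=cz_j^2$, and summing over $j$ gives $c=1$.

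What remains is a form of the characterization of Yellott (1977), which we prove directly. Let $\bar G(t)=\Pr(w_1>t)$. Take $z$ proportional to $(t,1,\dots,1)$, with $t>0$ and $k\ge2$ entries equal to one. The equation $\pi_1=z_1^2$ becomes
$$
\mathbb E\{\bar G(w_1/t)^k\}=\frac{t^2}{t^2+k}.
$$
A probability law on $[0,1]$ is determined by its moments of order at least two. Hence $\Pr\{\bar G(w_1/t)\le x\}=x^{t^2}$ for $0\le x\le1$. This law has no atoms, so taking $x=\bar G(t_1)$ gives $\bar G(tt_1)=\bar G(t_1)^{t^2}$. Choosing $t_1$ with $\bar G(t_1)=e^{-1/2}$ shows that $w_1/t_1$ is Rayleigh. ∎

### S.1-5 Proof of Theorem 4

For (a), take the two collections to be independent, and add $\lambda\|\delta\|^2$ to both objective functions, where $\lambda>0$. We replace $L_i$ by $L_i^*$ one index at a time and show that no replacement changes the law of the minimizer. There is nothing to show if $x_i=0$.

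Otherwise, condition on all the other terms. Their sum $P(\delta)$, including the penalty, is finite and strongly convex. Let $\delta(t)$ minimize $P$ subject to $x_i^{\rm T}\delta=t$, and put $P_1(t)=P\{\delta(t)\}$. The function $P_1$ is also finite and strongly convex.

The overall minimizer is $\delta(\hat t)$, where $\hat t$ minimizes $L_i+P_1$. In terms of right derivatives,
$$
\{\hat t\le t\}=\{L_i'(t)\ge-P_1'(t)\}.
$$
The conditional probability of this event is unchanged when $L_i$ is replaced by $L_i^*$. The conditional laws of $\hat t$ and $\delta(\hat t)$ are therefore unchanged.

After $n$ replacements, the two penalized minimizers have the same law. As $\lambda\downarrow0$, each converges almost surely to the corresponding minimizer of smallest norm. This proves (a).

For (b), take
$$
L_i(t)=w_i\rho_\tau(\varepsilon_i-t),\qquad L_i^*(t)=-\int_0^t\psi_i(t',U_i)\,dt'.
$$
The variable $-L_i'(t)=w_i\{\tau-I(\varepsilon_i\le t)\}$ has quantile function $\psi_i(t,\cdot)$. It thus has the same law as $\psi_i(t,U_i)$.

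The function $\psi_i(t,U_i)$ has a positive limit as $t\to-\infty$ and a negative limit as $t\to\infty$. Since $X$ has rank $p$, both objective functions are coercive. Part (a) and Lemma 1 now give (b). ∎

### S.1-6 Proof of Theorem 5

We apply concentration and leave-one-out arguments to (8). Lei, Bickel and El Karoui (2018) used related arguments for smooth, strongly convex losses.

We need two facts about a vector $\xi$ of independent standard logistic variables and a Lipschitz function $F$. The first is the Poincaré inequality
$$
\mathbb VF(\xi)\le C\,\mathbb E\|\nabla F(\xi)\|^2.
$$
The second is the concentration inequality of Bobkov and Ledoux (1997) for products of measures satisfying a Poincaré inequality. If $\|\nabla F\|\le A_1$ and $\max_j|\partial_jF|\le A_2$ almost everywhere, then
$$
\Pr(|F-\mathbb EF|\ge t)\le2\exp\{-c\min(t^2/A_1^2,\ t/A_2)\}. \tag{S.6}
$$
The constants in both facts are absolute. Below, $c$ and $C$ are positive and depend only on $\tau$, $t_0$ and $C_0$.

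Steps 1–5 concern one subsample. We reparametrize so that $M=I$, and we discard zero rows. Then $h_i=\|x_i\|^2$, and $\|\sum_ic_ix_i\|^2\le\sum_ic_i^2$ for any numbers $c_i$. We may assume that $h<1$. By reducing $t_0$, we may also assume that $\tau/2\le F_i\le(1+\tau)/2$ on $[-t_0,t_0]$. Write $\bar w=\mathbb Ew_1$.

**Step 1: a strongly monotone equation.** Put $u(z)=(1+e^{-z})^{-1}$ and $U_i=u(\xi_i)$. Define $\varphi_i(t,z)=\psi_i\{t,u(z)\}$ for $|t|\le t_0$. Extend it linearly in $t$ beyond $\pm t_0$, with slope $-\bar wf_i(\pm t_0)$.

Let $d_i=-\partial_t\varphi_i$ and $a_i=\partial_z\varphi_i$. For $|t|<t_0$, with $\Gamma'$ evaluated at the arguments in (7),
$$
(d_i,a_i)=\begin{cases}\tau\Gamma'\cdot\big(f_i/(1-F_i),\ u\big),&u>F_i(t),\\ (1-\tau)\Gamma'\cdot\big(f_i/F_i,\ 1-u\big),&u<F_i(t).\end{cases}
$$
By Assumption 2, $\Gamma'$ is Lipschitz and is bounded away from zero and infinity. Wherever the derivatives exist, we therefore have $c\le d_i,a_i\le C$ and
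$$
|d_i(t,z)-d_i(0,z)|+|a_i(t,z)-a_i(0,z)|\le C|t|+C\,I\{|u(z)-\tau|\le C|t|\}. \tag{S.7}
$$

The mean $\bar\varphi_i(t)=\mathbb E\varphi_i(t,\xi_i)$ equals $\bar w\{\tau-F_i(t)\}$ on $[-t_0,t_0]$. On the whole line its derivative is Lipschitz and lies in $[-C,-c]$, and
$$
\bar\varphi_i(t)=-\bar wf_i(0)t-\tfrac12\bar wf_i'(0)t^2+O(|t|^3). \tag{S.8}
$$

By strong monotonicity, the equation $\sum_ix_i\varphi_i(x_i^{\rm T}\delta,\xi_i)=0$ has a unique root $\delta$, which is Lipschitz in $\xi$. Put $\theta_i=x_i^{\rm T}\delta$.

We next check that this equation can be differentiated almost surely. The function $\varphi_j$ is continuously differentiable near $(\theta_j,\xi_j)$ unless $|\theta_j|=t_0$, $\varphi_j(\theta_j,\xi_j)=0$, or $U_j=F_j(\pm t_0)$. The last event is null.

For the other two, fix all coordinates except $\xi_j$. Since $h_j<1$, the equation
$$
\sum_{i\ne j}x_i\varphi_i(x_i^{\rm T}\delta,\xi_i)+sx_j=0
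$$
has a unique root for each real $s$, and $x_j^{\rm T}\delta$ is strictly increasing in $s$. Each of $\theta_j$ and $\varphi_j(\theta_j,\xi_j)$ thus determines the other. Together they determine $\xi_j$, because $\varphi_j$ is strictly increasing in its second argument. Hence neither has an atom.

The implicit function theorem now gives, almost surely,
$$
\partial_j\delta=a_jG^{-1}x_j,\qquad G=\sum_id_ix_ix_i^{\rm T},\qquad cI\le G\le CI, \tag{S.9}
$$
where $d_i$ and $a_i$ are evaluated at $(\theta_i,\xi_i)$. Thus $\|\nabla\theta_i\|^2\le Ch_i$ and $|\partial_j\theta_i|\le C(h_ih_j)^{1/2}$. By (S.6),
$$
\mathbb V\theta_i\le Ch_i,\qquad \mathbb E|\theta_i-\bar\theta_i|^3\le Ch_i^{3/2},\qquad\text{where }\bar\theta_i=\mathbb E\theta_i. \tag{S.10}
$$

**Step 2: a bound on the mean.** Let $\theta_i'$ be $\theta_i$ recomputed with $\xi_i$ replaced by an independent copy $\xi_i'$. It has the law of $\theta_i$, is independent of $\xi_i$, and satisfies $|\theta_i-\theta_i'|\le Ch_i|\xi_i-\xi_i'|$. Taking expectations in the equation for $\delta$ gives
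$$
\sum_ix_i\{\mathbb E\bar\varphi_i(\theta_i)+\Delta_i\}=0,\qquad \Delta_i=\mathbb E\{\varphi_i(\theta_i,\xi_i)-\varphi_i(\theta_i',\xi_i)\}=O(h_i). \tag{S.11}
$$
Since $\bar\varphi_i'$ is Lipschitz, $\mathbb E\bar\varphi_i(\theta_i)=\bar\varphi_i(\bar\theta_i)+O(h_i)$. The inner product of (S.11) with $\mathbb E\delta$ then gives
$$
c\|\mathbb E\delta\|^2\le-\sum_i\bar\theta_i\bar\varphi_i(\bar\theta_i)\le C\sum_i|\bar\theta_i|h_i\le C\nu\|\mathbb E\delta\|.
$$
Hence $\|\mathbb E\delta\|\le C\nu$. In the symmetric case, $\varphi_i(-t,-z)=-\varphi_i(t,z)$, so $\delta$ is odd in $\xi$ and $\mathbb E\delta=0$.

Set $\eta=h^{1/2}$ in the symmetric case and $\eta=h^{1/2}(1+\nu)$ otherwise. In both cases $\eta\to0$, $|\bar\theta_i|\le C\eta$ and $\mathbb E\theta_i^2\le C\eta^2$.

**Step 3: comparison with the estimator.** Eventually $|\bar\theta_i|\le t_0/2$ for all $i$. By (S.6),
$$
\Pr(|\theta_i|\ge t_0)\le2\exp\{-c(h_ih)^{-1/2}\}\le Ch_i\,e^{-c/(2h)}.
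$$
The last bound follows by splitting the exponent into two halves and using $h_i\le h$.

If all $|\theta_i|<t_0$, then $\delta$ solves (8). It is the only solution, because the convex objective underlying (8) is strictly convex near $\delta$. Since $\sum_ih_i=p$, Theorem 4 gives
$$
d_{\rm TV}\{\mathcal L(\widetilde\beta-\beta_t),\mathcal L(\delta)\}\le Cp\,e^{-c/h}. \tag{S.12}
$$

**Step 4: linearization.** Let $\varphi_i^0$, $d_i^0$ and $a_i^0$ denote values at $(0,\xi_i)$. Separating the event $|\theta_i|>\eta^{2/3}$ in (S.7), and using the uniformity of $U_i$, gives
$$
\mathbb E(d_i-d_i^0)^2+\mathbb E(a_i-a_i^0)^2\le C\eta^{2/3}. \tag{S.13}
$$
By dominated convergence, $\mathbb Ed_i^0=\bar wf_i(0)$. Put $\bar G=\bar wD$ and $v'=\bar G^{-1}v$. Then
$$
G^{-1}v-v'=-G^{-1}\Big\{\sum_i(d_i-d_i^0)x_ix_i^{\rm T}v'+\sum_i(d_i^0-\mathbb Ed_i^0)x_ix_i^{\rm T}v'\Big\}.
$$
The first sum has mean squared norm at most $\sum_i\mathbb E(d_i-d_i^0)^2(x_i^{\rm T}v')^2$. By independence, that of the second is at most $C\sum_ih_i(x_i^{\rm T}v')^2$. Therefore
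$$
\mathbb E\|G^{-1}v-\bar G^{-1}v\|^2\le C\eta^{2/3}\|v\|^2. \tag{S.14}
$$

Let $\delta^0=\bar G^{-1}\sum_ix_i\varphi_i^0$. Each $\varphi_i^0$ has the law of $w_i\{\tau-I(\varepsilon_i\le0)\}$, so $\delta^0$ has mean zero and variance-covariance matrix $\Omega$. Here $cI\le\Omega\le CI$. By (S.9),
$$
\partial_j\{v^{\rm T}(\delta-\delta^0)\}=a_jx_j^{\rm T}(G^{-1}v-v')+(a_j-a_j^0)x_j^{\rm T}v'.
$$
The Poincaré inequality, (S.13) and (S.14) yield
$$
\mathbb V\{v^{\rm T}(\delta-\delta^0)\}\le C\eta^{2/3}\,v^{\rm T}\Omega v. \tag{S.15}
$$
In particular, $\mathbb V\theta_i=x_i^{\rm T}\Omega x_i+O(h_i\eta^{1/3})$.

**Step 5: the leading bias.** We have $\Delta_i=-\mathbb E\{\tilde d_i(\theta_i-\theta_i')\}$, where $\tilde d_i$ is the average of $d_i(\cdot,\xi_i)$ between $\theta_i'$ and $\theta_i$. The argument for (S.13) also gives $\mathbb E(\tilde d_i-d_i^0)^2\le C\eta^{2/3}$.

Let $g_i=x_i^{\rm T}\bar G^{-1}x_i$. By (S.13), and by (S.14) with $v=x_i$, the derivative
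$$
\partial_i(\theta_i-g_i\varphi_i^0)=a_ix_i^{\rm T}G^{-1}x_i-a_i^0g_i
$$
has mean square at most $Ch_i^2\eta^{2/3}$. The Poincaré inequality in the single coordinate $\xi_i$ shows that
$$
\mathbb E\big[\theta_i-\theta_i'-g_i\{\varphi_i^0-\varphi_i(0,\xi_i')\}\big]^2\le Ch_i^2\eta^{2/3}.
$$
The variable $\varphi_i(0,\xi_i')$ is centred and independent of $d_i^0$. Hence
$$
\Delta_i=-g_i\,\mathbb E(d_i^0\varphi_i^0)+O(h_i\eta^{1/3}).
$$

For $|t|\le t_0$,
$$
\mathbb E\varphi_i(t,\xi_i)^2=\kappa\bar w^2\big[\tau^2\{1-F_i(t)\}+(1-\tau)^2F_i(t)\big].
$$
Differentiating at zero gives $-\mathbb E(d_i^0\varphi_i^0)=\kappa\bar w^2(\tfrac12-\tau)f_i(0)$. Thus
$$
\Delta_i=\bar w\kappa(\tfrac12-\tau)f_i(0)\,x_i^{\rm T}D^{-1}x_i+O(h_i\eta^{1/3}).
$$
By (S.8), (S.10) and Step 4,
$$
\mathbb E\bar\varphi_i(\theta_i)=-\bar wf_i(0)\bar\theta_i-\tfrac12\bar wf_i'(0)\,x_i^{\rm T}\Omega x_i+O(\eta|\bar\theta_i|+h_i\eta^{1/3}).
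$$
Substituting both expansions into (S.11) gives
$$
\|\mathbb E\delta-\mu\|\le C(\eta\|\mathbb E\delta\|+\nu\eta^{1/3})\le C\nu\eta^{1/3}. \tag{S.16}
$$

**Step 6: combining the subsamples.** Construct independent $\delta_{(1)},\dots,\delta_{(B)}$ as above, return each to the original parametrization, and put $\mu^*_{(k)}=\mathbb E\delta_{(k)}$. The bound on $\mu^*_{(k)}-\mu_{(k)}$ is (S.16). In the symmetric case, $\mu^*_{(k)}=0$ by Step 2.

By (S.12), replacing every $\widetilde\beta_{(k)}-\beta_t$ by $\delta_{(k)}$ changes the joint law by at most $CBp\,e^{-c/h}\to0$ in total variation.

By (S.15) and independence, we may next replace every $\delta_{(k)}-\mu^*_{(k)}$ by $\delta^0_{(k)}$. This changes the ratio in (10) by a centred variable with variance $O(\eta^{2/3})$.

The resulting ratio is a sum of independent centred terms with total variance one. The weights have bounded third moments, so the sum of the third absolute moments of these terms is at most
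$$
Ch^{1/2}\,\frac{\sum_k(v^{\rm T}\Omega_{(k)}v)^{3/2}}{\big(\sum_kv^{\rm T}\Omega_{(k)}v\big)^{3/2}}\le Ch^{1/2}\to0.
$$
Lyapunov's theorem gives (10). ∎
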